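# On the Limits of Static Content Caching in Congested Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much delay is lost by fixing the cache contents in the joint caching and routing model of Dehghan et al. In that model, Poisson requests go either to in-network caches or to a back-end server behind an exponential single-server queue. Optimizing a static placement with fixed routing probabilities is NP-complete. We let caches replace files on misses and let routing depend on the state of the system. Cost is the average delay multiplied by the aggregate request rate.

We first give a network with one cache and two users in which LRU, with routing that observes only the cache content, beats every static placement by an arbitrarily large factor. We then find the exact limit of such gains. If the static optimum is $S$, every causal policy costs at least
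$$\Phi(S)=S-\max_{b\in\mathbb N}\frac{b}{(1+1/S)^{b+1}-1},$$
which is asymptotic to $\sqrt{2S}$. For every $S>0$, policies that observe the queue approach this bound on suitable single-cache networks. Finally, for networks in which every user reaches a cache, deciding whether some causal policy beats the static optimum is EXP-complete. This holds even with two files and unit-size caches, when the number of caches is part of the input.

## I. Introduction

Caches near the network edge shorten the path to content and take load off the path to the origin server. They are commonly planned by solving a placement problem: one chooses the files for each cache and keeps them there until demand changes. The usual justification is that static caching is optimal for independent, stationary requests [3].

Dehghan et al. [1] take this approach in a hybrid network. Each user can reach several caches, and can also reach a back-end server over an uncached path. That path has either a constant delay (the *CI-model*) or a queueing delay (the *CS-model*). They cite [2], [3] for the optimality of static caching under a fixed routing policy, and on that basis optimize over static placements and routing probabilities. They prove that this optimization problem is NP-complete, and report that their greedy solutions reduce delay by up to 50% relative to LRU.

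The reduction to static caching does not cover routing that reacts to what the caches currently hold. We therefore ask two questions. How far below the optimum of [1] can the delay be pushed in the same network? How hard is it to tell whether any improvement is possible?

In the CI-model no improvement is possible. In the CS-model the queue acts as a buffer between placements. One placement can offer short paths while the queue slowly fills, and another can occasionally drain it. Our contributions for this model are as follows.

- **An unbounded gap (Theorem 1).** With one cache, two users and one file per user, LRU can cost $O(k)$ while every static placement costs $\Omega(k^2)$. The LRU policy never observes the queue and pays a full miss for every replacement.
- **The exact limit (Theorem 2).** Over all networks with static optimum $S$, the infimum of the cost of causal policies is exactly $\Phi(S)$.
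- **An unconditional complexity lower bound (Theorem 3).** When every user reaches a cache, deciding whether the static optimum can be beaten is EXP-complete. Hardness holds with two files, unit-size caches, equal rates and polynomially bounded integer delays. No polynomial-time algorithm exists, whether or not P = NP.

These results do not contradict the complexity results of [1], which concern the static problem. They measure the distance between that problem and unrestricted delay minimization.

Sections II and III give the model and the formulation. Sections IV and V treat the two delay models, and Section VI treats complexity. Section VII reviews related work and Section VIII concludes. Longer proofs are in the appendices.

## II. Network Model

We use the network of [1]. There are $N$ users, $K$ unit-size files and $M$ caches. User $i$ requests file $j$ according to a Poisson process of rate $\lambda_{ij}$. These processes are independent, and their total rate is $\lambda$.

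Cache $m$ has capacity $C_m\le K$. A *placement* $x$ assigns $C_m$ files to each cache $m$. Each user is connected to a subset of the caches, and a request of user $i$ is served in one of three ways.

- It goes to a connected cache $m$ that holds the file, with delay $d^h_{im}\ge0$.
- It goes to a connected cache $m$ that lacks the file, with delay $d^m_{im}>d^h_{im}$. The cache may then keep the file and evict another.
- It takes the uncached path, with access delay $d^b_i\ge0$. In the CS-model it also joins a queue with one exponential server of rate $\mu$.

We call $d^h_{im}$, $d^m_{im}$ and $d^b_i$ *path delays*. As in [1], misses do not enter the queue. As in [2], a replacement takes effect immediately. A placement can change only through a miss.

## III. Problem Formulation

A *policy* chooses the initial placement and then handles each request using the past and its own randomness. The queue starts empty, and $Q(t)$ counts the requests in it, including the one in service. The cost of a policy $\pi$ is
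$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\text{total path delay of requests in }[0,T]+\int_0^TQ(t)\,dt\Big].$$
By Little's law this is $\lambda$ times the average delay, so ratios of costs are ratios of delays. The cost does not depend on the unit of time.

A *static solution* keeps one placement and routes each request independently with fixed probabilities. Suppose it accumulates path delay at rate $h$ and feeds the queue at rate $\rho\mu$. Its cost is
$$h+\frac{\rho}{1-\rho}\tag{1}$$
if $\rho<1$, and is infinite otherwise. This is $\lambda$ times the objective of [1]. We compare three quantities:

- $S$, the least cost of a static solution;
- $J^0$, the infimum over policies that never replace a file but may route adaptively;
- $J^*$, the infimum over all policies.

Clearly $J^*\le J^0\le S$.

Our lower bounds use the standard verification argument for average-cost control [15]. A *state* $s=(x,n)$ consists of a placement and a queue length. An action $a$ for a request has a path delay $d(a)$ and leads to a state $s_a$. For a function $V$ on states, define
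$$GV(s)=n+\mu\big[V(x,(n-1)^+)-V(s)\big]+\sum_{i,j}\lambda_{ij}\min_a\big[d(a)+V(s_a)-V(s)\big],\tag{2}$$
where the minimum is over the actions available to a request of user $i$ for file $j$.

**Lemma 1.** *Let $|V(x,n)|=O(n+1)$. If $GV\ge\eta$ in every state, then $J^*\ge\eta$. If $GV\ge\eta$ in all states with placement $x$ when replacements are excluded from (2), then every policy that keeps $x$ costs at least $\eta$.*

*Proof.* Let $c(T)$ be the expected cost of a policy up to time $T$. By Dynkin's formula,
$$c(T)+\mathbb E V(s(T))-\mathbb E V(s(0))\tag{3}$$
equals the expected integral over $[0,T]$ of (2), with each minimum replaced by the action that the policy would take. Hence (3) is at least $\eta T$. If the policy has finite cost, then $\mathbb E Q(T)$ is bounded along some sequence $T\to\infty$. Divide by $T$ along this sequence. ∎

## IV. Congestion-Insensitive Uncached Path

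Without congestion, state-dependent routing does not affect the optimality of static caching.

**Proposition 1.** *In the CI-model, $J^*=S$.*

*Proof.* There is no queue, so the first two terms of (2) are absent. For $V=0$, the remaining term is the cost of the best routing for placement $x$, which is at least $S$. Apply Lemma 1. ∎

## V. Congestion-Sensitive Uncached Path

Throughout this section we choose the unit of time so that $\mu=1$.

### A. Special Case: One Cache and One File per User

Fix an integer $k\ge4$. Two users share a cache of capacity one.

| User | File | Rate | Hit delay | Miss delay | Access delay |
|---|---|---|---|---|---|
| 1 | 1 | $1+1/k$ | $k^2$ | $k^2+k^3$ | 0 |
| 2 | 2 | $1/2$ | 0 | $k^3$ | 0 |

Storing file 2 gives free hits, but user 1 then slightly overloads the queue. Storing file 1 drains the queue at the price of slow hits.

**Theorem 1.** *In this network $S\ge J^0\ge k^2/2$. LRU, with randomized routing that observes only the cache content, costs at most $20k$.*

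*Proof.* If file 1 is kept forever, take $V=k^2n$. Then $GV\ge-k^2+\frac32k^2$. If file 2 is kept forever, take $V=k^3n$. Then $GV\ge-k^3+(1+1/k)k^3$. Lemma 1 gives the lower bound.

For the upper bound, start with file 2 in the cache. A user whose file is stored always goes to the cache. A user whose file is absent goes to the cache with a fixed probability, and otherwise takes the uncached path. Choose these probabilities so that, while their files are absent, user 1 misses at rate $\alpha=1/k^2$ and user 2 misses at rate $\beta=1/(8k)$.

LRU replaces the stored file on every miss, so the cache content is a two-state Markov chain. At any time, file 1 is stored with probability at most $\alpha/\beta=8/k$. Hits therefore cost at most $\frac8k\cdot\frac54k^2=10k$ per unit time. Misses cost at most $\alpha(k^2+k^3)+\frac8k\beta k^3=2k+1$.

To bound the queue, let $Y=Q-2k\cdot\mathbf 1\{\text{file 1 is stored}\}$. If $Y>0$, the server is busy. The drift of $Y$ is then at most $1/k-2k\alpha=-1/k$ when file 2 is stored. It is at most $-1/2+2k\beta=-1/4\le-1/k$ when file 1 is stored.

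The squared jumps of $Y$ accumulate at rate at most $7$ when file 2 is stored, and at most $7+k/2$ when file 1 is stored. Their expected rate is thus at most $11$. The function $f(y)=(y^+)^2$ satisfies $f(y+d)\le f(y)+2y^+d+d^2$, so
$$0\le\mathbb E f(Y(T))\le11T-\frac2k\int_0^T\mathbb E\,Y(t)^+\,dt.$$
Since $Q\le Y^++2k$, the time average of $\mathbb E Q$ is at most $7.5k$. The total cost is at most $19.5k+1\le20k$. ∎

### B. The Exact Limit in the General Case

For $S>0$, put $r=S/(S+1)$. For integers $b\ge0$, define
$$\varphi_b=\frac{\sum_{n=0}^bnr^n+Sr^b}{\sum_{n=0}^br^n}=S-\frac{b\,r^{b+1}}{1-r^{b+1}},\qquad \Phi(S)=\min_b\varphi_b.\tag{4}$$
The subtracted term is zero at $b=0$, positive for $b\ge1$, and tends to zero. The minimum is therefore attained at some $b\ge1$.

The quantity $\varphi_b$ is the cost of threshold $b$ in Naor's admission control problem [9], with arrival rate $r$ and rejection penalty $S+1$. We show that this one problem is extremal for all caching networks with static optimum $S$.

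**Theorem 2.** *Let $0<S<\infty$.*

1. *Every network with static optimum $S$ has $J^*\ge\Phi(S)$.*
2. *For every $\varepsilon>0$, some network with one unit-size cache, two files and three users has static optimum $S$ and $J^*\le\Phi(S)+\varepsilon$.*
3. *$\Phi(S)=(1+o(1))\sqrt{2S}$ as $S\to\infty$.*

We use the following lemma, proved in Appendix A.

**Lemma 2.** *There are $y_0,y_1,\ldots\in[0,S+1]$ such that, with $y_{-1}=0$,*
$$n+ry_n-y_{n-1}\ge\Phi(S)\quad\text{for all }n\ge0.$$
*Moreover, every minimizer $b$ in (4) satisfies $b\le\Phi(S)+1$.*

*Proof of Theorem 2. Part 1.* Consider any static solution, with parameters $h$ and $\rho$. If $\rho\le r$, then $1/(1-\rho)\le S+1$, and (1) gives
$$h\ge S-(S+1)\rho=(S+1)(r-\rho).$$
It follows that
$$h+\rho y\ge ry\quad\text{for all }y\in[0,S+1].\tag{5}$$
Inequality (5) also holds when $\rho>r$, because $h\ge0$.

Let $V(x,n)=y_0+\dots+y_{n-1}$. This does not depend on the placement. In state $(x,n)$, the routes that attain the minima in (2) define a static solution with placement $x$, and the sum in (2) equals $h+\rho y_n$ for that solution. By (5) and Lemma 2,
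$$GV(x,n)\ge n-y_{n-1}+ry_n\ge\Phi(S).$$
Lemma 1 gives the claim.

*Part 2.* Let $R$ be large, and connect the following users to one unit-size cache.

| User | File | Rate | Hit delay | Miss delay | Access delay |
|---|---|---|---|---|---|
| 1 | 1 | $r$ | 0 | $(S+1)^2$ | 0 |
| 2 | 2 | $R$ | 0 | $S/R$ | $S/R$ |
| 3 | 1 | $R$ | 0 | $1/R^2$ | $1/R^2$ |

If file 1 is stored, user 2 alone costs at least $S$, and sending all requests to the cache costs exactly $S$. If file 2 is stored and user 1 feeds the queue at rate $\rho\le r$, the cost is at least $(S+1)^2(r-\rho)+\rho/(1-\rho)$. This expression is nonincreasing on $[0,r]$ and equals $S$ at $r$. The static optimum is therefore $S$.

Let $b$ minimize (4). Send user 1 to the queue when $Q<b$, and send all other requests to the cache. Then $Q$ is a birth–death chain on $\{0,\dots,b\}$ with stationary probabilities proportional to $r^n$. Call file 2 *wanted* when $Q<b$, and file 1 wanted when $Q=b$. On a miss, keep the requested file exactly when it is wanted.

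Periods in which the unwanted file is stored begin only at queue transitions, which have rate at most 2. They end at rate at least $R$. They thus occupy at most a fraction $2/R$ of the time, and their path delay rate is bounded independently of $R$. At all other times, the path delay rate is $1/R$ if $Q<b$ and $S$ if $Q=b$. The cost is $\varphi_b+O(1/R)$.

*Part 3.* Uniformly for $n\le b\le2\sqrt S$, we have $r^n=1-O(S^{-1/2})$. Hence
$$\varphi_b=(1+o(1))\Big(\frac b2+\frac S{b+1}\Big).$$
The minimum over this range is $(1+o(1))\sqrt{2S}$. By Lemma 2, the range contains a global minimizer once $S$ is large. ∎

The possible savings are substantial even for small $S$:

| Static optimum $S$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\Phi(S)$ | 0.67 | 1.16 | 1.90 | 3.45 | 13.03 |
| Largest delay reduction | 33% | 42% | 52% | 66% | 87% |

## VI. Hardness of Dynamic Caching and Routing

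**Problem 1 (Static Improvement).** Given a CS-model network with rational parameters in which every user is connected to a cache, is $J^*<S$?

**Theorem 3.** *Static Improvement is EXP-complete under polynomial-time reductions. It remains EXP-hard when all of the following hold:*

- *there are two files, each cache holds one file, and each user requests one file;*
- *all request rates and the service rate equal $1/10$;*
- *all path delays are integers bounded by a polynomial in the size of the network;*
- *$J^0=S$, and this value is supplied with the input.*

By the last condition, it is also EXP-hard to compute $J^*$, or to decide whether cache replacement helps at all. Membership in EXP is proved in Appendix C. For hardness, we build a network that can beat its static optimum only by running a given program.

### A. Programs with Coin Tosses

A *program* consists of Boolean variables and a directed graph without self-loops. A *configuration* $(p,z)$ is a node together with an assignment to the variables. There are two kinds of nodes.

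- A *choice node* may *release* one variable. Each outgoing arc $e$ has a payment $\kappa_e\in\{-1,0,1\}$ and may have a literal as its *guard*. A controller sets the released variable as it wishes, and then follows an arc whose guard, if any, is true.
- A *toss node* releases nothing and has two outgoing arcs, both unguarded and with payment 0. One is followed uniformly at random.

There are two distinguished choice nodes, *start* and *end*. The node *end* releases nothing. Its only outgoing arc, the *return arc*, leads to *start*, is unguarded and has payment 0.

Let $U(p,z)$ be the least expected payment from $(p,z)$ until *end* is reached, with $U(\mathit{end},z)=0$. We call the program *proper* if:

1. every configuration has a move, and every play from every configuration reaches *end*;
2. only arcs into *end* have nonzero payments;
3. $U(\mathit{start},z)$ has the same value $\theta$ for all $z$.

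**Lemma 3.** *Deciding whether $\theta<0$ is EXP-hard for proper programs.*

*Proof.* EXP equals alternating polynomial space [16]. Fix such a machine, with binary branching, and an input. We may assume that all computations halt within $Z$ steps, where $Z$ is a power of two with polynomially many bits. A polynomial-size circuit computes one step from the machine's configuration and two bits $\xi,\zeta$. It uses $\xi$ in existential states, uses $\zeta$ in universal states, and leaves halted configurations unchanged.

A program can assign a constant to a variable by releasing it at a node with a single guarded arc. It can test a variable with two oppositely guarded arcs. It can therefore evaluate a circuit with acyclic code of polynomial size.

Our program first initializes all its variables. It then repeats a round in which the controller chooses $\xi$, a toss determines $\zeta$, the machine takes one step, and a counter is incremented modulo $Z$. A flag records whether every toss has been heads. When a round ends with the counter at zero, the program moves to *end*. It pays $1$ if the machine has not accepted, $-1$ if it has accepted and all tosses were heads, and $0$ otherwise.

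Every complete round increments the counter, so the program terminates from any configuration and is proper. If the input is accepted, the controller can force acceptance, and $\theta\le-2^{-Z}$. Otherwise every deterministic strategy pays $1$ on at least one of the $2^Z$ equally likely toss sequences. It pays $-1$ on at most one of them, so $\theta\ge0$. ∎

### B. Encoding Configurations as Placements

Fix a proper program. Form an undirected graph $H$ by replacing each arc $e=(p,q)$ with a path $p,a_e,c_e,q$. This graph has no triangles. The new vertices release no variables.

The files are 0 and 1. We use the following unit-size caches:

- a *control cache* for each vertex of $H$, called *active* when it holds file 0;
- two *literal caches* $v,\bar v$ for each variable, where holding file 1 means that the literal is true;
- two *anchors* $o_0,o_1$.

A *clause* is a statement of the form "some cache in the set $I$ holds file $f$". A placement is *valid* if it satisfies these *hard clauses*:

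1. Anchor $o_f$ holds $f$, for $f=0,1$.
2. Some control cache holds 0. Of any two nonadjacent control caches, at least one holds 1.
3. For each variable $v$, at least one of $v,\bar v$ holds 0.
4. For each control cache $t$ and each variable $v$ not released by $t$, at least one of $t,v,\bar v$ holds 1.
5. For each arc $e$ with guard $\ell$ and each $t\in\{a_e,c_e\}$, at least one of $t,\ell$ holds 1.

In a valid placement, the active caches form a vertex or an edge of $H$. We call this set the *position*. Along an arc $e=(p,q)$ the positions are, in order,
$$\{p\},\quad e_1=\{p,a_e\},\quad e_2=\{a_e\},\quad e_3=\{a_e,c_e\},\quad e_4=\{c_e\},\quad e_5=\{c_e,q\},\quad\{q\}.$$

The literal caches encode an assignment $z$. The only exception is that, at position $\{p\}$, the variable released by $p$ may be *undefined*, with both of its caches holding 0. At $e_1,\dots,e_5$ the assignment must satisfy the guard of $e$.

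Consequently, a single replacement between valid placements does one of two things. It moves to an adjacent position and keeps $z$, or it makes the released variable defined or undefined.

### C. Users and Delays

Give each position $\sigma$ a charge $g(\sigma)$ as follows, for $e=(p,q)$.

| Type of $p$ | $\{p\}$ | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|---|
| choice | 0 | $2+\kappa_e$ | 0 | $-13$ | 2 | 0 |
| toss | 2 | 1 | 0 | $-13$ | 2 | 0 |

We realize these charges with weighted *soft clauses*.

- For each vertex $t$ of $H$, the clause "$t$ holds 0" has weight $20-g(\{t\})$.
- For each edge $\{t,t'\}$, the clause "$t$ or $t'$ holds 1" has weight $20+g(\{t,t'\})-g(\{t\})-g(\{t'\})$.

All weights lie in $[5,23]$. Let $\Gamma$ be the total weight of the vertex clauses. At any position $\sigma$, the violated soft clauses have total weight $\Gamma-20+g(\sigma)$.

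There are four kinds of users. Each has rate $1/10$, and $\mu=1/10$.

- **Clock users.** For each cache and each file, one user requests that file and is connected only to that cache. Its hit delay is 0, and its miss and access delays are 1.
- **Hard users.** For each hard clause $(I,f)$, one user requests $f$ and is connected to $I$. Its hit delays are 0, and its miss and access delays are $P$.
- **Soft users.** For each soft clause $(I,f)$, one user is defined in the same way. It is also connected to $o_f$, with hit delay equal to the weight of the clause and miss delay $P$.
- **Pump users.** For each arc $e$, one user requests file 1 and is connected to $a_e$ and $c_e$. Its hit delays are 0, its miss delays are 22, and its access delay is 0.

Set $L=M+\Gamma-20$ and $P=L+5N+30$. The construction takes polynomial time.

In a valid placement with position $\sigma$, the least path delays of the clock, hard and soft users sum to $L+g(\sigma)$. The pump user of arc $e$ has a hit available unless $\sigma=e_3$.

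The idea is that position $e_3$ is cheap but loads the queue. Passing through it at the right moments earns a profit that offsets the charges elsewhere on the arc, leaving only the payment $\kappa_e$. The charge at a toss node makes the policy take whichever exit is offered first, which produces a fair coin. The next lemma, proved in Appendix B, makes this exact.

**Lemma 4.** *In this network $J^0=S=L/10$. Moreover, $J^*<L/10$ if and only if $\theta<0$.*

Lemmas 3 and 4 prove the hardness part of Theorem 3.

## VII. Related Work

The closest works are [1] and its predecessor [2], which build on the optimality of static caching shown by Liu et al. [3]. The congestion-sensitive analysis in [2] has one cache and assumes that all users have the same hit and miss delays. Theorem 1 shows that the optimality of static caching does not extend to heterogeneous delays when routing can observe the cache.

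The complexity of static placement has been studied for femtocaching [4] and, more recently, from a parameterized viewpoint [5], [6]. Kelly cache networks [7] optimize placements in networks of queues. Ioannidis and Yeh [8] show that LRU can be arbitrarily worse than the best static placement. Theorem 1 gives a separation in the opposite direction, caused by congestion.

Threshold admission control goes back to Naor [9], and Lemma 2 is a form of its optimality equation. The benefit of state-dependent control of arrivals to one queue is studied in [10], [11]. Our contribution in Theorem 2 is to bound every caching network by a single admission control problem determined by $S$, and to show that the bound is tight.

Papadimitriou and Tsitsiklis [12] proved EXP-completeness for the control of closed multiclass queueing networks, and Littman [13] did so for probabilistic planning. Lemma 3 is in that tradition. Simulating a machine by single-bit changes among the solutions of a formula is familiar from reconfiguration problems [14]. The additional difficulty here is that there is only one queue, with one class, and every replacement is optional and reversible. The pump users supply the incentive to keep computing in one direction.

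## VIII. Conclusion

In the model of [1], static caching is optimal without congestion. With congestion, dynamic policies can reduce a static cost of $S$ to about $\sqrt{2S}$, and $\Phi(S)$ is the exact limit. Deciding whether a given network admits any improvement is EXP-complete when every user reaches a cache.

These are worst-case results. The large gaps use a heavily loaded server and miss delays that are long compared with a service time, and we make no claim about typical workloads. The hardness result concerns exact optimization with an unbounded number of caches. The complexity of the dynamic problem with a single cache remains open.

## Appendix A: Proof of Lemma 2

Write $\Phi=\Phi(S)$ and let $b\ge1$ be a minimizer in (4). Set $\hat y_{-1}=0$ and
$$\hat y_n=r^{-n-1}\sum_{l=0}^n(\Phi-l)r^l.$$
Then
$$n+r\hat y_n-\hat y_{n-1}=\Phi\quad\text{for all }n\ge0.\tag{6}$$

Since $r(S+1)=S$, the inequality $\hat y_n\le S+1$ is equivalent to $\Phi\le\varphi_n$. It therefore holds for every $n$, with equality at $n=b$. Equation (6) at $n=b$ now gives $\Phi\ge b-1$, and at $n=b+1$ it gives $\Phi\le b$.

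The partial sums $\sum_{l\le n}(\Phi-l)r^l$ are unimodal in $n$ and positive at both $n=0$ and $n=b$. Hence $\hat y_n\ge0$ for $n\le b$.

Put $y_n=\hat y_n$ for $n\le b$, and $y_n=S+1$ for $n>b$. For $n\le b$, the required inequality is (6). For $n>b$, its left side equals $n-1\ge b\ge\Phi$. ∎

## Appendix B: Proof of Lemma 4

All rates equal $1/10$, so
$$10\,GV(x,n)=10n+V(x,(n-1)^+)-V(x,n)+\sum_{\text{users}}\min_a\big[d(a)+V(s_a)-V(s)\big].\tag{7}$$

**Step 1: Policies without replacement.** Take a valid placement at a choice node and send each request to its fastest cache. This static solution costs $L/10$, so $S\le L/10$.

An invalid placement costs at least $P/10\ge L/10$. A valid placement at a position other than some $e_3$ costs at least $L/10$, because $g\ge0$ there.

For a fixed placement at $e_3$, take $V=0$ at $n=0$ and $V=16n-3$ for $n\ge1$. With replacements excluded, $10\,GV-L$ equals

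- $-13+13=0$ at $n=0$;
- $-13+10-13+16=0$ at $n=1$;
- $10n-13>0$ for $n\ge2$.

Lemma 1 gives $J^0\ge L/10$. Thus $J^0=S=L/10$.

**Step 2: A potential.** Let
$$V(x,n)=u(x,n)+\max\{0,20n-10\},$$
where $u$ is defined as follows. For invalid $x$, put $u=2$. At position $\{p\}$ with assignment $z$, put $u=U(p,z)$. This value does not depend on the variable released by $p$, so it also makes sense when that variable is undefined.

On an arc $e=(p,q)$ whose guard is satisfied by $z$, write $w=U(q,z)$. If $p$ is a choice node, also write
$$\delta=\tfrac12\big(\kappa_e+w-U(p,z)\big).$$
The remaining values of $u$ are:

| | $e_1$ (choice) | $e_1$ (toss) | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|---|
| $n=0$ | $U(p,z)+\delta$ | $w-1$ | $w-2$ | $w-2$ | $w$ | $w$ |
| $n\ge1$ | $U(p,z)+\delta$ | $w-1$ | $w-2$ | $w+1$ | $w+1$ | $w$ |

Because the program is proper, both $U$ and $\kappa_e+w$ lie in $[-1,1]$. Therefore $\delta\le1$ and $u\in[-3,2]$. Also, $u$ is nondecreasing in $n$.

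On every choice arc except the return arc, the definition of $U$ gives $\delta\ge0$, with equality for an optimal move. On the return arc, $\delta=\theta/2$.

Call $10\,GV-L$ the *excess* of a state. In (7), the term $10n$ and the change in $\max\{0,20n-10\}$ due to service sum to zero for $n\le2$. Their sum is positive for $n>2$.

**Step 3: Invalid placements.** A replacement lowers $V$ by at most 5, and joining the queue raises $V$. Every user therefore contributes at least $-5$ to (7). The user of a violated hard clause contributes at least $P-5$. Since $u$ does not depend on $n$ here, the excess is at least $P-5N-L>0$.

**Step 4: Valid placements.** Let $x^m$ be $x$ with the content of cache $m$ switched. Call $(u(x,n)-u(x^m,n))^+$ the *drop* to $x^m$. Drops to invalid placements are zero.

The two clock users of cache $m$ together contribute 1 minus the drop to $x^m$. Hard and soft users contribute their least hit delay, since $P-5>23$. A pump user with a hit available contributes 0, since $22-5>0$. The excess is therefore at least
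$$g(\sigma)-(\text{sum of drops})-\big[u(x,n)-u(x,(n-1)^+)\big]+(\text{pump term}),\tag{8}$$
with equality for $n\le2$. The pump term is present only at positions $e_3$. We evaluate (8) at each position, first assuming that $\delta\ge0$ on all choice arcs.

- *Choice node $\{p\}$.* Changing the released variable keeps $u$ fixed, as does moving to $e_5$ of an incoming arc. Moving to $e_1$ of an outgoing arc raises $u$ by $\delta$. There are no drops, so (8) is 0.
- *Toss node $\{p\}$.* Here $U(p,z)=(w+w')/2$, where $w,w'$ belong to the two outgoing arcs. The drops to their first positions are $1\pm(w'-w)/2\ge0$. These sum to $2=g$, and there are no others, so (8) is 0.
- *Position $e_1$ of a choice arc.* The backward drop is $\delta$ and the forward drop is $2+\kappa_e-\delta\ge0$. They sum to $g$, so (8) is 0.
- *Position $e_1$ of a toss arc.* The backward drop is 0 and the forward drop is $1=g$, so (8) is 0.
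- *Positions $e_2$ and $e_5$.* No neighbor has smaller $u$, so (8) is 0.
- *Position $e_3$, $n=0$.* There are no drops. The pump term is $10+3=13$, attained by joining the queue, whereas a miss gives at least 22. So (8) is $-13+13=0$.
- *Position $e_3$, $n\ge1$.* The only drop is 3, to $e_2$. The pump term is $22-3=19$, attained by missing at $c_e$ and keeping file 1, whereas joining the queue gives 20. So (8) is $-13-3-3+19=0$ for $n=1$, and is 3 for $n\ge2$.
- *Position $e_4$, $n=0$.* The only drop is 2, to $e_3$, so (8) is 0.
- *Position $e_4$, $n\ge1$.* The only drop is 1, to $e_5$. So (8) is $2-1-1=0$ for $n=1$, and is 1 for $n\ge2$.

If $\theta\ge0$, the assumption on $\delta$ holds and the excess is nonnegative everywhere. Lemma 1 then gives $J^*\ge L/10$.

**Step 5: The case $\theta<0$.** Only two of the calculations change. At $\{\mathit{end}\}$ there is now a forward drop of $-\theta/2$. At position $e_1$ of the return arc, the backward drop is 0 and the forward drop is $2-\theta/2$. At both positions, (8) equals $\theta/2<0$.

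For each choice node and each assignment to its unreleased variables, fix an optimal move of the program. Call a replacement *forward* if it does one of the following:

- advances from one of $e_1,\dots,e_5$ toward the head of the arc;
- leaves a toss node along an outgoing arc;
- takes the next step of the fixed move at a choice node.

A move at a choice node first sets the released variable, passing through the undefined value if necessary, and then enters the chosen arc.

Start from a valid placement and always take a minimizing action in (7). When a clock user offers a replacement that leaves $u$ unchanged, accept it exactly when it is forward. Under this policy the placement stays valid. Only a pump user ever joins the queue, and only when $n=0$. The policy thus defines a finite Markov chain with $n\le1$, and each of its states has excess 0 or $\theta/2$.

From every state, this chain can reach position $\{\mathit{end}\}$. Indeed, forward replacements at nodes and at $e_1,e_4,e_5$ never raise $u$, so they are accepted. At $e_2$, the forward replacement is accepted once the queue is empty. At $e_3$, it is accepted once a pump request has made $n=1$. The chain can therefore follow a play of the program with positive probability, and every play reaches *end*.

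It follows that the chain spends a positive long-run fraction of time at $\{\mathit{end}\}$, so its average excess is negative. By the identity for (3), and because $V$ is bounded on the chain, the policy costs strictly less than $L/10$. ∎

## Appendix C: Membership in EXP

Let $d$ be the largest miss delay and let $B=\lceil\mu d\rceil$. Call a policy *bounded* if its queue never exceeds $B$. We first show that bounded policies suffice.

Given a policy $\pi$ of finite cost, let $\pi'$ simulate $\pi$ and copy its actions, with one exception. If $\pi$ uses the uncached path while the queue $Q'$ of $\pi'$ has length $B$, then $\pi'$ *diverts* the request to a connected cache and makes no replacement. The two policies always have the same placement.

Drive both servers by one Poisson clock of rate $\mu$. The policy $\pi'$ generates the ticks privately while its own queue is empty. Then $\Delta=Q-Q'\ge0$ at all times.

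Consider $Y=\Delta(Q'+1)$. A diversion raises $Y$ by $B+1$. Other arrivals do not lower it, and a tick lowers it by at most $\Delta$. Also $Y\le(B+1)Q$. If $A(T)$ counts the diversions up to time $T$, it follows that
$$(B+1)\,\mathbb E A(T)\le\mu\,\mathbb E\int_0^T\Delta\,dt+(B+1)\,\mathbb E Q(T).$$

Each diversion adds at most $d$ to the path delay, while $\pi'$ saves $\int_0^T\Delta\,dt$ in queueing cost. Since $\mu d\le B+1$, the expected costs up to time $T$ satisfy
$$c'(T)\le c(T)+d\,\mathbb E Q(T).\tag{9}$$

Bounded policies form a finite Markov decision process with at most $2^{KM}(B+1)$ states. Consider maximizing $\eta$ subject to $GV\ge\eta$ on these states, with the uncached path excluded at $n=B$. With one auxiliary variable for each minimum in (2), this is a linear program of exponential size. Let $\eta_B$ be its value.

By linear programming duality for finite average-cost processes [15, Chs. 8–9], some stationary policy attains cost $\eta_B$ on a recurrent class. That class contains a state with an empty queue, since services alone can empty the queue. Starting there gives $J^*\le\eta_B$.

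Conversely, the identity for (3) gives $c'(T)\ge\eta_BT-O(1)$ for every bounded policy. Applying (9) along a sequence on which $\mathbb E Q(T)$ is bounded gives $J(\pi)\ge\eta_B$. Hence $J^*=\eta_B$, a rational number computable in exponential time.

It remains to compare $J^*$ with $S$. For each placement $x$, let $h_x(\rho)$ be the least path delay rate at load $\rho$. This function is piecewise linear. It is obtained by sorting the user–file pairs by the difference between their access delay and their least cache delay.

We have $S\le J^*$ exactly when $h_x(\rho)+\rho/(1-\rho)\le J^*$ for some $x$ and some feasible $\rho<1$. On each linear piece, this is a quadratic inequality with rational coefficients. Checking all pieces for all placements takes exponential time. ∎
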